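\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{indentfirst}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\begin{document}

\begin{center}
LIFETIME OF A SYSTEM WITH $N$ SIMULTANEOUSLY WORKING ELEMENTS UNDER FAST REPAIR: THE EXPONENTIAL LAW WITHOUT SMOOTHNESS WHEN A CRASH NEEDS FOUR FAILURES
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Annotation.} We study $n$ identical elements which work simultaneously and are restored by $r$ repairing devices. The system crashes when $k$ elements are broken at once. The working time has an arbitrary continuous distribution with finite moments. The repair time is $\xi/\mu$, where $\xi$ has a density, unbounded support and finite moments. We prove that for $k\ge4$ the system lifetime, divided by its mean, is asymptotically exponential as $\mu\to\infty$. For exponential repair, and also for $r\ge k-1$, we find the asymptotics of the mean. The number four cannot be lowered: for the parallel system $k=n\ge2$ with exponential repair, an exponential limit holds for all such working time distributions if and only if $n\ge4$.

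\section{Introduction}

A basic principle of reliability theory [1] says that a redundant system with fast repair has an almost exponential lifetime. Golovastova [2] proved this for a cold reserve with one repairing device and exponential repair. Her working time distribution $G$ is only required to be continuous and to have finite moments. This generality is possible because a single element works at a time, so that the system regenerates.

We ask whether the same hypothesis is enough when all the elements work. Such a system does not regenerate. The classical limit theorems known to us use exponential working times or smoothness of $G$; see Soloviev [3] and the surveys [4], [5]. The closest works are those of Kozlov [6], who obtained a Poisson limit for the crashes of two independent elements, and of Kovalenko [7]. Kovalenko considered the model of this paper in the steady state. He bounded its unavailability and crash intensity through a renewal rate, and deduced asymptotic insensitivity to the form of $G$.

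The answer turns out to depend on the number $k$ of broken elements that makes a crash. For $k\ge4$ the hypothesis of [2] is enough, with any number of devices and with the general repair times described in Section 2. The law is also stable: $G$ may be replaced by approximations, even discrete ones, which converge arbitrarily slowly. For $k=2,3$ and $r\ge k-1$ the law is false for a generic continuous $G$ on an interval.

The reason is the following. Elements are broken together only if their failure times agree up to $O(1/\mu)$. A continuous $G$ may resemble a lattice distribution on this scale, and then only the repair times can separate the elements. The differences between the accumulated repair times of $k$ elements behave like a random walk in dimension $k-1$. It is recurrent for $k\le3$ and transient for $k\ge4$. The main difficulty is that the repair queue perturbs this walk whenever two elements meet.

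\section{Model description}

There are $n$ identical elements, all new at time $0$. Every operable element works. A broken element is restored by one of $r$ devices, $1\le r\le n$, in order of arrival, and then starts working as new. The system is \emph{down} when at least $k$ elements are broken, $2\le k\le n$. Its lifetime $\tau$ is the first moment when it is down. We continue the process after $\tau$ by the same rules.

All working and repair times are independent. Put $\delta=1/\mu$. A repair time equals $\delta\xi$, where $\xi$ has a fixed distribution $F$ with $E\xi=1$. A working time $\eta>0$ has distribution $G_\mu$. We use two conditions.

\medskip
(F) $F$ has a density and finite moments of all orders, and $F(t)<1$ for all $t$.

(G) As $\mu\to\infty$, $G_\mu$ converges weakly to a continuous distribution $G$ with mean $b$, and $\sup_\mu E\eta^p<\infty$ for every $p\ge1$.
\medskip

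Condition (G) holds if $G_\mu=G$ is any continuous distribution with finite moments.

\begin{theorem}
Let (F) and (G) hold and $k\ge4$. Then for every $r$
$$
P(\tau>t\,E\tau)\to e^{-t}\quad\text{as }\mu\to\infty,\qquad t\ge0.
$$
\end{theorem}

\begin{theorem}
Suppose in addition that $F$ is exponential or that $r\ge k-1$. Then $E\tau\sim1/\lambda$, where
$$
\lambda=\frac{n!}{(n-k)!\;b^k\mu^{k-1}\prod_{j=1}^{k-1}\min(j,r)}.
\eqno(1)
$$
\end{theorem}

\begin{theorem}
Let (F) hold, and suppose that either

{\rm(a)} $k\in\{2,3\}$ and $r\ge k-1$, or

{\rm(b)} $n=k=3$, $r=1$ and $F$ is exponential.

\noindent Fix $0<\alpha<\alpha'$ and a function $\omega(\mu)\to\infty$. In the space of distributions on $[\alpha,\alpha']$ with the weak topology there is a residual set of continuous $G$ with the following properties. For $G_\mu=G$ there is no normalization $\nu(\mu)>0$ for which $\tau/\nu(\mu)$ has an exponential limit, and
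$$
\limsup_{\mu\to\infty}P(\tau<\omega(\mu))=1.
$$
\end{theorem}

These theorems give a complete answer for the system of [2] with its reserve put under load.

\begin{corollary}
Let $k=n\ge2$ and let repair be exponential. For each $r$, the lifetime is asymptotically exponential for every continuous $G$ with finite moments if and only if $n\ge4$. For $r=1$ and $n\ge4$,
$$
P\Big(\frac{n!\,\tau}{b^n\mu^{n-1}}>t\Big)\to e^{-t}.
$$
\end{corollary}

Two questions are not settled here. We do not find the asymptotics of $E\tau$ for non-exponential repair with $r<k-1$. For $k=3$, $r=1$ we treat only case (b).

\section{Estimates for the system operating time}

In Sections 3 and 4 conditions (F) and (G) hold and $\delta$ is small. The letters $C,c$ denote positive constants which do not depend on $\delta$ or on the initial state. Tightness refers to $\delta\to0$. Standard facts about sums of independent variables can be found in [8], and those about renewal processes, random walks and Palm distributions in [9].

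Put $Q(h)=\sup_xP(x\le\eta\le x+h)$. Since $G_\mu\to G$ uniformly,
$$
\lim_{h\to0}\limsup_{\delta\to0}Q(h)=0.
\eqno(2)
$$

At the $l$-th failure of element $i$ we draw both its repair time $\delta\xi_{il}$ and its next working time $\eta_{il}$. Simultaneous failures are processed one by one. A state $x$ consists of the order of the queue, the remaining repair times $\rho_i$ and the remaining working times $y_i$. For a broken element, $y_i$ is its next working time. The state $X_t$ is a strong Markov process. Put
$$
\rho=\sum_i\rho_i,\qquad |x|=\max_i y_i+\rho/\delta .
$$
Starting from $x$, every element has its first failure by time $|x|$.

Let $N_i(t)$ be the number of failures of element $i$ in $(0,t]$, and let $W_i(t)$ be the time it has spent waiting in the queue. Put $N=\sum N_i$ and $W=\sum W_i$. The $m$-th failure of element $i$ occurs when $t-W_i(t)$ first reaches
$$
t_{im}=\rho_i+y_i+\sum_{l<m}(\delta\xi_{il}+\eta_{il}).
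\eqno(3)
$$

\begin{lemma}
{\rm(a)} $E_x|X_t|^p\le C_p\big(1+|x|^pI(t<2|x|+2)\big)$ for every $p\ge1$.

{\rm(b)} Let $\delta\to0$ and $t-2|x|\to\infty$. Then at time $t$ nothing is broken with probability tending to $1$, and $(y_1,\dots,y_n)$ converges in law to $n$ independent variables with density $(1-G(y))/b$.

{\rm(c)} Let $|X_0|$ be tight, and let the mutual distances of $0,y_1,\dots,y_n$ at time $0$ be bounded away from zero in probability. Then, for each $L$, the probability that in $(0,L]$ an element fails while another one is broken tends to $0$.
\end{lemma}

\begin{proof}
(a) We have $P(\eta\ge c)\ge1/2$. Hence, from any state, the number of failures in a unit interval and the sum of their $\xi$'s are stochastically bounded by a fixed variable $Y$ with finite moments. Between failures $\rho$ decreases at rate at least $1$ while it is positive. By Lindley's recursion, $\rho(X_t)/\delta$ is stochastically bounded by
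$$
(\rho(x)-\lfloor t\rfloor/2)^+/\delta+\sup_{j\ge0}\big(Y_0+\dots+Y_j-j/(2\delta)\big),
$$
where the $Y_j$ are independent copies of $Y$. The supremum has bounded moments for small $\delta$.

Suppose that element $i$ has failed in $(0,t]$ and $y_i(X_t)>B$. Either its working period has not yet begun, or it began in some interval $(t-j-1,t-j]$ and is longer than $j+B$. The length of a period is independent of the failure and repair epochs before its beginning. So this event has probability at most $C\sum_{j\ge0}P(\eta>j+B)$, and (a) follows.

(b) By (a), $|X_{t-L}|$ is tight, uniformly in $L$. For fixed $L$, the total time in $[t-L,t]$ during which something is broken tends to $0$ in probability. Up to vanishing shifts, the failures in this interval therefore form renewal processes with tight delays, independent given the delays, whose gap distribution tends to $G$. As $G$ is continuous, a limiting process with delay less than $L$ has no point at the end of the interval. Now let $L\to\infty$ and apply the renewal theorem.

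(c) Consider the points $y_i+\eta_{i1}+\dots+\eta_{im}$, $m\ge0$, in $[0,L]$. Their number is tight. By (2) and the hypothesis, points of different elements are bounded away from each other and from $0$ in probability. The failure times differ from these points by $o(1)$, and each element stays broken for a time $o(1)$.
\end{proof}

The next lemma compares the queue with the repair times. During $u$ failures the sum of the repair times fluctuates by about $\delta\sqrt u$. We show that the total waiting is smaller.

\begin{lemma}
For $2\le u\le\delta^{-2}$ and every state $x$,
$$
E_x\int_0^\infty I(N(t)\le u)\,dW(t)\le C\Big(\rho(x)+\delta+\delta\sqrt{u\,Q(\delta\sqrt u)}\Big).
$$
\end{lemma}

\begin{proof}
The argument is a discrete analogue of Tanaka's formula. Put $z=1-1/u$, $\zeta=\delta\xi+\eta$ and $\chi(\theta)=Ee^{i\theta\zeta}$.

\emph{Step 1. Busy periods.} Let $B$ be the first moment when nothing is broken, and let $\sigma=\min(B,t)$. Wald's identity gives $E\sigma\le\rho+\delta EN(\sigma)$. The sum of $\min(\eta,1)$ over the failures in $(0,\sigma]$ is at most $n(\sigma+1)$, so also $EN(\sigma)\le C(1+E\sigma)$. Letting $t\to\infty$, we obtain
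$$
E_xB\le C(\rho(x)+\delta).
\eqno(4)
$$

\emph{Step 2. Two integrals.} For $j=0,2$ put
$$
I_j=\delta\int_{\mathbb R}\frac{|\delta\theta|^j}{(1+|\delta\theta|)^4}\,\frac{|\chi(\theta)|^2}{|1-z\chi(\theta)|^2}\,d\theta .
$$
We claim that
$$
I_0\le C\sqrt{u\,Q(\delta\sqrt u)},\qquad I_2\le C\sqrt{Q(\delta)}.
\eqno(5)
$$
For integers $l\ge0$ put $d_l=1/u+\min(1,\delta^2l^2)$. Since $F$ has a density, $1-z|\chi|\ge cd_l$ on $[l,l+1]$. By the Cauchy--Schwarz inequality, $|\chi'-iE\zeta|\le C|1-\chi|^{1/2}$. So there is $c_0>0$ such that ${\rm Im}\,\chi'\ge b/2$ wherever $|1-\chi|\le2c_0$.

As $\chi$ is Lipschitz, $[l,l+1]$ splits into a bounded number of intervals of two kinds. On those of the first kind $|1-\chi|\ge c_0$, and hence $|1-z\chi|\ge c_0/2$. On those of the second kind $|1-\chi|\le2c_0$. There we use $|1-z\chi|\ge c(d_l+|{\rm Im}\,\chi|)$ and take ${\rm Im}\,\chi$ as the variable of integration. Thus
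$$
\int_l^{l+1}\frac{|\chi|^2}{|1-z\chi|^2}\,d\theta\le\frac{C\varepsilon_l}{d_l},\qquad\text{where }\ \varepsilon_l=\max_{l\le\theta\le l+1}|Ee^{i\theta\eta}|^2 .
$$

The Lipschitz property also gives $\varepsilon_l^2\le C\int_l^{l+1}|Ee^{i\theta\eta}|^2d\theta$. Esseen's inequality states that $\int_0^M|Ee^{i\theta\eta}|^2d\theta\le CMQ(1/M)$. Hence $\sum_{l<M}\varepsilon_l\le CM\sqrt{Q(1/M)}$ for $M\ge1$. Summing over dyadic ranges, with $g(y)=1/(1+y^2)$, we get
$$
\sum_{l\ge0}\varepsilon_l\,g(l/M)\le CM\sqrt{Q(1/M)},\qquad M\ge1.
$$
This proves (5), because $\delta^2u\le1$ and so
$$
I_0\le C\delta\sum_l\varepsilon_l\big(g(\delta l)+u\,g(\delta l\sqrt u)\big),\qquad I_2\le C\delta\sum_l\varepsilon_l\,g(\delta l).
$$

\emph{Step 3. A potential with small slope.} Fix a smooth even $\psi\ge0$ which equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\sigma_l$ and $\sigma'_m$ be independent random walks from $0$ with steps distributed as $\zeta$. For $w\ge\delta$ put
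$$
v_w(y)=\sum_{l,m\ge0}z^{l+m}E\,\psi\Big(\frac{y+\sigma_l-\sigma'_m}{w}\Big)=\frac w{2\pi}\int\frac{e^{i\theta y}\,\widehat\psi(w\theta)}{|1-z\chi(\theta)|^2}\,d\theta .
$$
Since $|1-z\chi|^{-2}\le2+2|\chi|^2|1-z\chi|^{-2}$, we have
$$
0\le v_w\le C+CwI_0/\delta,\qquad |v_w''|\le C/w^2+CwI_2/\delta^3 .
$$
The function $v_w$ is even, and
$$
v_w(y)-zEv_w(y+\zeta)=\sum_{m\ge0}z^mE\,\psi\big((y-\sigma'_m)/w\big).
$$
The right side is at least $\psi(y/w)$, and it vanishes for $y<-2w$. Differentiating there and using evenness, we get $|v_w'(y)|\le z\sup|v_w'|$ for $|y|>2w$. So $\sup|v'_w|$ is attained on $[-2w,2w]$. As $v_w'(0)=0$, it is at most $2w\sup|v_w''|$.

For $L\ge1$ put $w=\delta(L+\xi)$, and define $v=E[(1+\xi)v_w]$ and $\varphi(y)=E[(1+\xi)\psi(y/w)]$. Then
$$
v(y)-zEv(y+\zeta)\ge\varphi(y)\ge E\big[(1+\xi)I(\delta\xi\ge|y|)\big],
\eqno(6)
$$
$$
0\le v\le C+CLI_0,\qquad \delta\sup|v'|\le C/L+CL^2I_2 .
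\eqno(7)
$$

\emph{Step 4. Conclusion.} Put $p_i(t)=t+\rho_i(X_t)+y_i(X_t)$. At a failure of element $i$ this quantity jumps by an independent copy of $\zeta$. At other times $dp_i=dW_i$. Let
$$
A=E\int_0^\infty z^{N(t)}dW(t),\qquad \Gamma=E\sum z^N\sum_{j\ne i}\varphi(p_i-p_j).
$$
The outer sum is over all failures, $i$ is the failing element, and $N,p_i,p_j$ are taken just before the failure. Clearly $\Gamma<\infty$.

A busy period opened by element $i$ with repair time $\delta\xi$ contains no waiting unless $\delta\xi\ge p_j-p_i$ for some $j\ne i$. So (4) and (6) give
$$
A\le C(\rho(x)+\delta)+C\delta\Gamma .
$$
Now follow the nonnegative process $z^{N(t)}\sum_{i<j}v(p_i(t)-p_j(t))$. By (6), each failure lowers it in conditional mean by at least the corresponding term of $\Gamma$. Between failures it grows by at most $n\sup|v'|\,z^NdW$. Therefore
$$
\Gamma\le n^2\sup v+n\sup|v'|\,A .
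$$
The constants in the bound for $A$ do not depend on $L$. By (2), (5) and (7), we can take $L$ large and then $\delta$ small so that $Cn\delta\sup|v'|\le1/2$. Then $A\le C(\rho(x)+\delta+\delta I_0)$. It remains to note that $z^u\ge1/4$.
\end{proof}

Denote by $\mathcal E[s,t]$ the event that four or more elements are broken at some moment of $[s,t]$. The next lemma expresses transience. Its proof compares a perturbed random walk with a family of barrier functions, an idea familiar from controlled martingales [10].

\begin{lemma}
Put $a=10^{-3}$. There are $c_1,t_0>0$ such that
$$
P_x(\mathcal E[t,t+1])\le t^{-5/4}\qquad\text{for }\ t_0\le t\le c_1\delta^{-2},\ \ |x|\le t^a .
$$
\end{lemma}

\begin{proof}
Put $\gamma=10^{-2}$ and $\beta=7/5$. We use a large constant $K\ge2$. The constants $C$ below do not depend on $K$, and $c_1,t_0$ are chosen after $K$. Let
$$
u_j=tK^{-j},\qquad s_j=t-u_j,\qquad R_j=1+\frac{W(s_{j+1})-W(s_j)}{\delta\sqrt{u_{j+1}}},
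$$
and let $J$ be the largest index with $u_J\ge t^\gamma$. Note that $J\le\log_Kt$.

\emph{Step 1. A typical event.} For each $i$ take the first $\lceil2t/b\rceil$ terms of the sequences $\xi_{il}-1$ and $\eta_{il}-E\eta$. Let $\Omega_0$ be the event that, for all $m$, every sum of $m$ consecutive terms has modulus at most $t^a\sqrt m$. By Rosenthal's inequality, $P(\Omega_0)\ge1-t^{-2}$. On $\Omega_0$, up to time $t+1$, no further terms are used, $\rho\le C\delta t^a$, and any interval of length $u\ge t^\gamma$ contains at most $Cu$ failures.

Let $A_j$ be the event that on $[s_j,s_{j+1}]$ there are at most $Cu_j$ failures and $\rho\le C\delta t^a$. Take any state with $\rho\le C\delta t^a$. By Lemma 2 and (2), the mean waiting during the next $Cu_j$ failures is at most $\delta\sqrt{u_{j+1}}/2$, provided $c_1$ is small and $t_0$ is large. Apply Markov's inequality at each moment when $W-W(s_j)$ reaches a multiple of $\delta\sqrt{u_{j+1}}$. Given the past at time $s_j$, the event $A_j\cap\{R_j\ge1+m\}$ then has probability at most $2^{-m}$. So for large $K$
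$$
E\prod_{j<J}R_j^{300}I(A_j)\le C^J\le t .
$$
The same tail argument on $[0,t+1]$ gives $P(\Omega_0,\ W(t+1)>t^a)\le t^{-2}$, since $\delta\sqrt t\le1$. Consequently the event
$$
\Omega=\Omega_0\cap\Big\{\prod_{j<J}R_j\le t^\gamma\Big\}\cap\{W(t+1)\le t^a\}
$$
has probability at least $1-3t^{-2}$.

\emph{Step 2. Targets.} It is enough to consider elements $1,2,3,4$. Put
$$
D_i(s)=\sum_{l\le N_i(s)}(\xi_{il}-1)+\frac{W_i(s)}\delta,\qquad Z(s)=\big(D_i(s)-D_4(s)\big)_{i\le3}\in\mathbb R^3 .
$$
Let $\bar t_{im}$ be the expression (3) with every $\xi_{il}$ replaced by $1$.

Suppose that $\Omega$ holds and the four elements are broken at $s\in[t,t+1]$. Put $m_i=N_i(s)$. No element stays broken longer than $C\delta t^a$, so
$$
|\bar t_{im_i}+\delta D_i(s)-s|\le C\delta t^a .
$$
Since $\delta|D_i(s)|\le Ct^a$, we get $|\bar t_{im_i}-t|\le Ct^a$. On $\Omega_0$ this leaves at most $Ct^{2a}$ values for each $m_i$. Also $|Z(s)-Z(s_J)|\le Ct^au_J$. Therefore
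$$
|z+Z(s_J)|\le t^{2\gamma},\qquad\text{where }\ z=\big((\bar t_{im_i}-\bar t_{4m_4})/\delta\big)_{i\le3}.
\eqno(8)
$$
Thus $z$ belongs to a set of at most $Ct^{8a}$ points, and this set is determined by $x$ and the $\eta$'s.

\emph{Step 3. One block.} Put $f_j(z)=(u_j+|z|^2)^{-\beta}$ and
$$
\ell_j=\Big\lfloor\frac{u_j-u_{j+1}}{E\eta+\delta}-u_j^{3/4}\Big\rfloor .
$$
For each of the four elements, add up the first $\ell_j$ terms $\xi_{il}-1$ not yet drawn at time $s_j$. Let $Y_j\in\mathbb R^3$ consist of the first three sums minus the fourth. We claim that
$$
Ef_{j+1}(z+Y_j)\le Cf_j(z)\qquad\text{for all }z\in\mathbb R^3 .
\eqno(9)
$$
Condition on the fourth sum. The Berry--Esseen theorem gives $P(|z+Y_j|\le h)\le C(h/\sqrt{u_j})^3$ for $h\ge1$. Fix $q>1$ with $2\beta q<3$. Then $\|f_{j+1}(z+Y_j)\|_q\le Cu_j^{-\beta}$, which proves (9) for $|z|\le\sqrt{u_j}$. For larger $|z|$, the event $|Y_j|\le|z|/2$ contributes at most $C|z|^{-2\beta}$. By the inequalities of H\"older and Rosenthal, its complement contributes at most
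$$
Cu_j^{-\beta}P(|Y_j|>|z|/2)^{1-1/q}\le C|z|^{-2\beta}.
$$

\emph{Step 4. Iteration.} Let $B_j$ be the event that each of the four elements fails at least $\ell_j$ times in $(s_j,s_{j+1}]$, and that the sum of $\xi_{il}-1$ over its remaining failures in this interval has modulus at most $\sqrt{u_{j+1}}$. On $\Omega$, by (3), the number of its failures there is $(u_j-u_{j+1})/(E\eta+\delta)+O(t^a\sqrt{u_j})$. This lies between $\ell_j$ and $\ell_j+3u_j^{3/4}$. Since $a<\gamma/8$, we have $\Omega\subset B_j$.

On $B_j$ the increment $Z(s_{j+1})-Z(s_j)$ differs from $Y_j$ by at most $CR_j\sqrt{u_{j+1}}$. Moreover
$$
f_{j+1}(z+e)\le f_{j+1}(z)\,(1+|e|/\sqrt{u_{j+1}})^{2\beta}.
$$
Now condition on all the $\eta$'s. The vector $Y_j$ is still independent of the past at time $s_j$. By (9) there is $C_2$, independent of $K$, such that for each $z$
$$
f_j(z+Z(s_j))\prod_{l<j}\frac{I(B_l)}{C_2R_l^{2\beta}},\qquad 0\le j\le J,
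$$
is a supermartingale. It starts below $t^{-\beta}$. Choose $K$ with $K^\gamma\ge C_2$. If $\Omega$ and (8) hold, its final value is at least $ct^{-4\beta\gamma-\gamma-2\beta\gamma}$. Apply Markov's inequality and sum over the targets and over the sets of four elements:
$$
P_x(\mathcal E[t,t+1])\le3t^{-2}+Ct^{8a-\beta+\gamma+6\beta\gamma}=3t^{-2}+Ct^{-1.298}\le t^{-5/4}. \qedhere
$$
\end{proof}

From now on $T=\delta^{-9/4}$. We show that the repair times erase the initial state within time $T$.

\begin{lemma}
The total variation distance between the laws of $X_T$ started from $x$ and from $x'$ tends to $0$ as $\delta\to0$, uniformly in $|x|,|x'|\le1/\delta$.
\end{lemma}

\begin{proof}
Call a state \emph{regular} if nothing is broken, $\max y_i\le1/h$, and the mutual distances of $0,y_1,\dots,y_n$ are at least $h$. By Lemma 1(b) we can fix $h>0$ so that $X_t$ is regular with probability at least $0.99$ when $\delta$ is small and $t-2|x|$ is large. Call two states \emph{$u$-close} if both are regular and $\max|y_i-y'_i|\le\varepsilon\delta\sqrt u$.

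We claim that there are $\varepsilon,c_2,u_0>0$ with the following property. If $u_0\le u\le c_2\delta^{-2}$, two copies started from $u$-close states can be coupled so that at time $u$ they are $(u/4)$-close with probability at least $0.9$.

Put $\ell=\lfloor u/(2b)\rfloor$. Use in both copies the same $\eta_{il}$ for all $l$ and the same $\xi_{il}$ for $l>\ell$. For each $i$, couple the first $\ell$ repair times so as to maximize the probability of
$$
y_i+\delta\sum_{l\le\ell}\xi_{il}=y'_i+\delta\sum_{l\le\ell}\xi'_{il}.
$$
By Prokhorov's local theorem, normalized sums of independent copies of $\xi$ converge to the normal law in total variation. So, for small $\varepsilon$ and large $u_0$, all these equalities hold with probability at least $0.99$. Then $t_{im}=t'_{im}$ for $m>\ell$.

Next take $c_2$ small, with $\varepsilon\sqrt{c_2}\le h$, and enlarge $u_0$. By Lemma 2, (2) and the law of large numbers, with probability at least $0.98$ both copies satisfy $W(u)\le\varepsilon\delta\sqrt u/2\le h$ and $N_i(u)>\ell$ for all $i$. With probability at least $0.96$ both are regular at times $u-h$ and $u$, and hence have no failure in $[u-h,u]$.

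Suppose all this holds. If the $m$-th failure of element $i$, $m>\ell$, occurs by time $u$ in one copy, then $t_{im}\le u-h$. By (3) it occurs by time $u$ in the other copy too. So $N_i(u)=N'_i(u)$, and at time $u$ we have $y_i-y_i'=W_i(u)-W'_i(u)$. The claim follows.

If $u\le4u_0$, then by Lemma 1(c) there is no waiting at all with probability tending to $1$. In that case the states coincide at time $u$ with probability at least $0.8$.

Now start from $|x|,|x'|\le1/\delta$. By Lemma 1(b) the copies can be coupled so that at time $\delta^{-2}$ they are $c_2\delta^{-2}$-close with probability at least $1/2$, because the required accuracy $\varepsilon\sqrt{c_2}$ is fixed. Apply the claim repeatedly, ending with a step in which $u_0\le u<4u_0$. There are at most $\log_2(1/\delta)$ steps. So the copies coincide at time $3\delta^{-2}$ with probability at least
$$
0.4\cdot0.9^{\log_2(1/\delta)}\ge\delta^{1/5}.
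$$
Make $m=\lfloor\delta^{-1/4}/3\rfloor$ such attempts. By Lemma 1(a), the distance at time $T$ is at most $(1-\delta^{1/5})^m+Cm\delta\to0$.
\end{proof}

\section{Asymptotic analysis for four or more failures}

We first show that if $|X_0|$ is tight, then
$$
\lim_{L\to\infty}\limsup_{\delta\to0}\ \sup_{s\ge L}P(\mathcal E[s,s+T])=0 .
\eqno(10)
$$
We may assume $|X_0|\le L^a$. Put $t_*=c_1\delta^{-2}$. By Lemma 3, $P(\mathcal E[L,t_*])\le CL^{-1/4}$. The part of $[s,s+T]$ beyond $t_*$ is covered by $O(\delta^{-1/4})$ intervals $[s'+t_*/2,s'+t_*]$ with $s'\ge0$. For each of them, restart the process at $s'$ and use Lemmas 1(a) and 3. Each contributes $O(\delta^{1/2})$, and (10) follows.

\begin{proof}[Proof of Theorem 1]
Put $S(t)=P(\tau>t)$. For the new system, (10) and Lemma 1(c) give $\sup_{t\ge0}P(\mathcal E[t,t+T])\to0$. By Lemma 1(a), $|X_t|$ is tight uniformly in $t$. Let $s>T$. By Lemma 4, given any past with $|X_t|\le1/\delta$, the system is never down in $[t+T,t+s]$ with probability $S(s)+o(1)$. The intervals of length $T$ can be ignored, so
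$$
\sup_{s,t\ge0}|S(t+s)-S(t)S(s)|\to0 .
\eqno(11)
$$
Also $S(T)\to1$, and the jumps of $S$ are uniformly small.

Next, $\tau<\infty$ almost surely. Indeed, by Lemma 1(a) the process visits some set $\{|x|\le B\}$ at arbitrarily late times. After each visit, with a fixed positive probability the next repair time of every element exceeds $B$, and then all elements are broken together.

So we can choose $\nu=\nu(\mu)>T$ with $S(\nu)\to e^{-1}$. By (11), $S(t\nu)\to e^{-t}$ for rational $t$, and by monotonicity for all $t$.

It remains to show that $E\tau\sim\nu$. Put $\sigma_0=0$ and $\sigma_{m+1}=\sigma_m+2|X_{\sigma_m}|+2+\nu$. By Lemmas 1(a) and 4, the system is down somewhere in $(\sigma_m,\sigma_{m+1}]$ with conditional probability at least $1/2$, and $\|\sigma_{m+1}-\sigma_m\|_4\le C\nu$. Hence $\|\tau\|_2\le C\nu\sum_m2^{-m/4}$. Thus $\tau/\nu$ is uniformly integrable.
\end{proof}

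The proof used only that a crash requires four broken elements, and that the system is down when all are broken. So Theorem 1 also holds for every monotone structure whose minimal cuts have at least four elements.

\begin{proof}[Proof of Theorem 2]
If $r\ge k-1$, nobody waits before time $\tau$, so we may take $r=n$. Then the elements are independent. In this case, and for exponential $F$ with any $r$ (see [11], [12]), the process has the following stationary law. The probability $\pi_j$ that $j$ elements are broken is proportional to
$$
\frac{n!}{(n-j)!}\,\frac{(\delta/E\eta)^j}{\prod_{l=1}^j\min(l,r)} .
$$
Given the set of broken elements and their order, all remaining times are independent. The remaining working times of the operable elements have density $(1-G_\mu(y))/E\eta$. For broken elements, $\rho_i/\delta$ has density $1-F$ and $y_i$ has law $G_\mu$.

Call a transition from $k-1$ to $k$ broken elements a \emph{crash}. The stationary intensity of crashes is $\Lambda=\pi_{k-1}(n-k+1)/E\eta\sim\lambda$. Under their Palm distribution $P^0$, the $y_i$ are independent just after the crash, each with the above density or with law $G_\mu$, and $\rho/\delta$ is tight.

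So both the stationary law and $P^0$ satisfy the hypotheses of Lemma 1(c) and of (10). Together with Lemma 4 this shows that, under either law, there is no crash in $(0,t]$ with probability $S(t)+o(1)$, uniformly in $t$. The Palm--Khinchin formula states that
$$
P_{\rm stat}(\text{a crash in }(0,t])=\Lambda\int_0^tP^0(\text{no crash in }(0,s])\,ds .
$$
Hence $1-S(t/\Lambda)=\int_0^tS(s/\Lambda)\,ds+o(1)$, uniformly for bounded $t$. By Gronwall's inequality $S(t/\Lambda)\to e^{-t}$. Comparison with Theorem 1 gives $\Lambda E\tau\to1$.
\end{proof}

\section{Asymptotic analysis for two and three failures}

Here we prove Theorem 3. In case (a) we may again take $r=n$. We first show that with lattice working times fast repair does not make the lifetime large.

\begin{lemma}
Let (F) hold, and let (a) or (b) of Theorem 3 hold. Let $G_\mu=G$ be concentrated on finitely many positive rationals. If the same $\xi$'s and $\eta$'s are used for all $\delta$, then $\tau$ has a finite limit almost surely as $\delta\to0$.
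\end{lemma}

\begin{proof}
Call the partial sums of the working times of an element its \emph{nominal} failure times. On a bounded interval and for small $\delta$, only failures with equal nominal times interact. A failure of element $i$ with nominal time $t$ occurs at $t+\delta z_i$. Here $\delta z_i$ is the total time for which $i$ has been broken so far, and $z_i$ does not depend on $\delta$.

The nominal times common to the first $k$ elements are the return times of a finite irreducible Markov chain. So their gaps have finite moments. Take $(z_1,\dots,z_k)$ after the repairs at the $m$-th common time, and let $Z_m$ be its orthogonal projection on the hyperplane $\sum z_i=0$. This is a Markov chain in dimension $k-1$.

Suppose $Z_m$ lies in a given ball. With probability bounded below, the $k$ elements next have equal working times and long repairs, and are then broken together. So it is enough to show that $Z_m$ almost surely visits some ball infinitely often.

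In case (a), $Z_m$ is a random walk with mean zero and finite variance in dimension at most $2$. It is recurrent by the Chung--Fuchs theorem [13].

In case (b) the queue creates a drift along the three lines $z_i=z_j$. We use a capacity argument. Let $\mathcal P$ be the transition operator of the chain.

\emph{Step 1. Invariant measure.} Given arrival times $a_1<\dots<a_m$ at one exponential device, the departure times $d_1<\dots<d_m$ have density
$$
\exp\Big(-{\rm length}\bigcup_i[a_i,d_i]\Big)\prod_iI(a_i<d_i).
$$
This is symmetric under reversal of time, as in Burke's theorem. So it integrates to $1$ over the arrivals as well. Hence $\mathcal P$ preserves Lebesgue measure on the plane, and its adjoint $\mathcal P^*$ is a Markov operator. The same formula shows that $\mathcal P(z,dz')\ge c\,dz'$ when $|z-z'|\le1$ and the coordinates of $z$ and $z'$ are in the same order.

\emph{Step 2. Capacity.} Fix a disc $B$ centred at $0$, and let $R$ be large. Let $h(z)$ be the probability that the adjoint chain from $z$ hits $B$ before leaving $\{|z|\le R\}$. Put $\kappa_R=\int_B(h-\mathcal P^*h)$. The integrand is the probability of leaving the large disc before returning to $B$. If a bounded $f$ equals $1$ on $B$ and vanishes for $|z|>R$, then
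$$
\kappa_R=\int f\,(h-\mathcal P^*h)=\int h\,(f-\mathcal Pf).
\eqno(12)
$$
Taking $f=h$ gives $\iint(h(z')-h(z))^2\,\mathcal P(z,dz')\,dz=2\kappa_R\le C$. The function $h$ is invariant under permutations of coordinates, and sorting the coordinates does not increase distances. So Step 1 gives $\iint_{|z-z'|\le1}(h(z')-h(z))^2\,dz\,dz'\le C$. Let $\bar h$ be the convolution of $h$ with a smooth density on the unit disc. Then
$$
\|\nabla\bar h\|_2+\|h-\bar h\|_2\le C .
\eqno(13)
$$

\emph{Step 3. A test function.} Take $f(z)=\Phi(\log|z|/\log R)$, where $\Phi$ is smooth, equals $1$ on $(-\infty,1/2]$ and vanishes on $[1,\infty)$. For $j=1,2,3$ its derivatives of order $j$ are $O((1+|z|)^{-j}/\log R)$, and $\|\Delta f\|_1=O(1/\log R)$.

Let $\Xi$ be the sum of the $\xi$'s used in one step of the chain. It has finite moments, and each $z_i$ grows by at most $\Xi$. Without waiting, the step would have mean zero and, by symmetry, a scalar covariance matrix. For a pair $i,j$, let $s$ be the coordinate along the line $z_i=z_j$, and let $y$ be the coordinate across it. The pair can interact only if $|y|\le C\Xi$. Unless $|z|\le C\Xi$, at most one pair interacts, and the resulting displacement depends on $z$ only through $y$. Taylor's formula therefore gives
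$$
\mathcal Pf-f=\sum_{\rm pairs}m(y)\,\partial_sf+\vartheta,\qquad |m(y)|\le C(1+|y|)^{-4},
$$
$$
|\vartheta|\le C|\Delta f|+\frac C{\log R}\Big(\frac1{(1+|z|)^3}+\sum_{\rm pairs}\frac1{(1+|y|)^2(1+|z|)^2}\Big).
$$
The drift across a line is included in $\vartheta$, because $|\partial_yf|\le C|y|(1+|z|)^{-2}/\log R$. Thus $\|\vartheta\|_1=O(1/\log R)$. Also $\|m\,\partial_sf\|_2=O(1/\log R)$.

The function $m(y)\partial_sf$ is odd in $s$. So its integral over a circle $|z|=u$ is zero, while the integral of its modulus is at most $C/(u\log R)$. The oscillation of $\bar h$ on this circle is at most the integral of $|\nabla\bar h|$ over it. By (13),
$$
\Big|\int\bar h\,m\,\partial_sf\Big|\le\frac C{\log R}\int_{1\le|z|\le R}\frac{|\nabla\bar h|}{|z|}\,dz\le\frac C{\sqrt{\log R}} .
$$
Now (12) and (13) show that $\kappa_R\to0$.

By Poincar\'e's recurrence theorem, almost every path from $B$ that stays in a disc forever returns to $B$. So the adjoint chain returns to $B$ almost surely from almost every point of $B$. Reversing the excursions from $B$, we get the same for $\mathcal P$. Since $B$ is arbitrary and $Z_1$ has a density, the lemma follows.
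\end{proof}

\begin{proof}[Proof of Theorem 3]
For fixed $\mu$, the law of $\tau$ depends weakly continuously on the distribution $G$ on $[\alpha,\alpha']$. To see this, realize the working times by the quantile transform. In case (b), assign the pairs $(\xi,\eta)$ in the order of the repairs, so that the order of simultaneous failures is irrelevant. The failure and completion epochs are continuous functions of the working times. Since $F$ has a density, almost surely no failure coincides with a completion. So $\tau$ is almost surely continuous.

It follows that the sets
$$
U_j=\{G:\ P(\tau<\omega(\mu))>1-1/j\ \text{ for some }\mu>j\},
$$
$$
V_j=\{G:\ P(\tau<L)>1/3\ \text{ and }\ P(\tau>jL)>1/3\ \text{ for some }\mu>j,\ L>0\}
$$
are open. By Lemma 5, each $U_j$ is dense.

We show that $V_j$ is dense. Take a distribution on finitely many rationals in $(\alpha,\alpha')$. Mark each working period independently with probability $p$, and add to each marked period an independent variable uniform on $[0,\varepsilon]$. For small $\varepsilon$, the new distribution is close to the old one for every $p$.

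As in Lemma 5, $\tau$ has a limit $\tau_0\in(0,\infty]$ as $\delta\to0$. After its first marked period, an element almost surely never shares a nominal failure time with another one. Let $M_i\ge1$ be the index of the first marked period of element $i$. Then
$$
P(\tau_0<\infty)=Eg(M_1,\dots,M_n),
$$
where $0\le g\le1$ and $g$ does not depend on $p$. We have $g(1,\dots,1)=0$, and by Lemma 5, $g\to1$ as $\min M_i\to\infty$. So this probability is continuous in $p\in(0,1]$, vanishes at $p=1$ and tends to $1$ as $p\to0$. For some $p$ it equals $1/2$. The corresponding distribution lies in every $V_j$.

The distributions all of whose atoms are smaller than $1/j$ also form an open dense set. The intersection of these three sequences of sets is residual, and by Baire's theorem it is dense. Every $G$ in it is continuous and satisfies $\limsup P(\tau<\omega(\mu))=1$. Since $G$ belongs to all $V_j$, no normalization makes $\tau$ tight in $(0,\infty)$. In particular there is no exponential limit.
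\end{proof}

\begin{center}
\textbf{Literature}
\end{center}

1. Gnedenko B.V., Belyaev Yu.K., Soloviev A.D. Mathematical Methods of Reliability Theory. Academic Press, New York, 1969.

2. Golovastova E.A. Reliability analysis of the system lifetime with $n$ working elements and repairing device under condition of the element's fast repair // 2021. arXiv:2101.07260.

3. Soloviev A.D. Asymptotic behavior of the time of first occurrence of a rare event in a regenerating process // Engineering Cybernetics. 1971. V. 9. pp. 1038--1048.

4. Gertsbakh I.B. Asymptotic methods in reliability theory: a review // Advances in Applied Probability. 1984. V. 16. pp. 147--175.

5. Kovalenko I.N. Rare events in queueing systems: a survey // Queueing Systems. 1994. V. 16. pp. 1--49.

6. Kozlov V.V. A limit theorem for a queueing system // Theory of Probability and its Applications. 1978. V. 23, N 1. pp. 182--187.

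7. Kovalenko I.N. A non-regenerative model of a redundant repairable system: bounds for the unavailability and asymptotical insensitivity to the lifetime distribution // Journal of Applied Mathematics and Stochastic Analysis. 1996. V. 9, N 2. pp. 97--105.

8. Petrov V.V. Sums of Independent Random Variables. Springer, Berlin, 1975; Limit Theorems of Probability Theory. Clarendon Press, Oxford, 1995.

9. Asmussen S. Applied Probability and Queues. 2nd ed. Springer, New York, 2003.

10. Armstrong S.N., Zeitouni O. Local asymptotics for controlled martingales // Annals of Applied Probability. 2016. V. 26. pp. 1467--1494.

11. Kelly F.P. Reversibility and Stochastic Networks. Wiley, Chichester, 1979.

12. Bunday B.D., Scraton R.E. The $G/M/r$ machine interference model // European Journal of Operational Research. 1980. V. 4. pp. 399--402.

13. Chung K.L., Fuchs W.H.J. On the distribution of values of sums of random variables // Memoirs of the American Mathematical Society. 1951. N 6.

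\end{document}
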